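# A Short Proof of the Exact Recovery Threshold in the General Hypergraph Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Tan determined the threshold for exact recovery in the general $d$-uniform hypergraph stochastic block model. Recovery is impossible when the smallest generalized Chernoff–Hellinger divergence between two communities is below one. It is possible in polynomial time when this divergence exceeds one and the second-order degree profiles are distinct. This paper gives a short, self-contained proof of both statements. The achievability proof needs no random matrix theory, no trimming and no hypergraph splitting. One scalar discrepancy inequality drives both stages of the algorithm: integrated over level sets it justifies spectral clustering, and applied to sets of misclassified nodes it shows that each refinement round halves the number of errors. The converse follows from a conditioning that turns the problem into independent hypothesis tests.

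## I. Introduction

In the stochastic block model (SBM), the edges of a random graph depend on a hidden partition of its nodes. Exact recovery of the partition has a sharp threshold when degrees are logarithmic. The threshold was found for two symmetric communities in [1], [2], and for the general SBM by Abbe and Sandon [3]. For the $d$-uniform hypergraph SBM ($d$-HSBM), symmetric cases were treated in [4], [5], and the general case by Zhang and Tan [6]. Dumitriu and Wang [7] later extended the threshold to non-uniform hypergraphs and obtained optimal error rates.

The achievability proofs in [6], [7] rest on a sharp spectral estimate. At average degree of order $\gamma$, the suitably regularized matrix of pair counts lies within $O(\sqrt\gamma)$ of its mean in operator norm. Recent work on graphs uses the same input [8]. The usual route to such an estimate is the Kahn–Szemerédi argument [9], [10], which needs a net on the sphere, a division into light and heavy pairs, and a case analysis over dyadic scales. The matrix Bernstein inequality is no substitute: at $\gamma=\log n$ it gives an error of the same order as the signal.

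Our starting point is that the threshold does not need the sharp estimate. An error of $O(\gamma^{3/4})$ is enough, and this bound has an elementary proof.

### A. Main Contributions

The threshold is due to [6]. Our contribution is the proof, which has three parts.

1. **The spectral estimate.** One Chernoff bound shows that the pair count between any two node sets $S,T$ is within $O(\sqrt\gamma)(|S|+|T|)$ of its mean (Lemma 1). This additive form needs no case distinction on the sizes of the sets. A double integral converts it into an operator norm bound (Lemma 2).

2. **The refinement.** The same inequality holds for sets that depend on the data. It therefore controls all refinement rounds on the original hypergraph, and the argument is deterministic once four high-probability events are fixed.

3. **The converse.** We reveal enough randomness to make the labels of $\Theta(n/\log^2 n)$ nodes exactly independent given the observations. The best success probability is then a product. Neither Stirling's formula nor a count of ambiguous nodes is needed.

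Section III-C identifies the ideas taken from earlier work.

### B. Organization

Section II defines the model and Section III states the theorems. Section IV gives the algorithm, Section V proves that it succeeds, and Section VI proves the converse. Section VII concludes. The Appendix shows that the same lemmas also cover the particular algorithm of [6].

## II. Preliminaries and Problem Statement

### A. Notation

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1_S$ for the indicator vector of $S$. A matrix $X$ has columns $X_v$, operator norm $\|X\|_{\rm op}$ and Frobenius norm $\|X\|_{\rm F}$. Its singular value decomposition truncated to rank $k$ is $X^{(k)}$. This is a nearest matrix of rank at most $k$ in operator norm. "With high probability" (w.h.p.) means with probability $1-o(1)$. Constants may depend on the model parameters, and $n$ is always sufficiently large.

### B. The $d$-uniform hypergraph stochastic block model

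Fix $d,k\ge2$ and a probability vector $p=(p_1,\dots,p_k)$ with positive entries. The labels $Z_1,\dots,Z_n$ are independent with law $p$, and the communities are $\mathcal V_i=\{v:Z_v=i\}$. The *type* of a node set under a labeling is the vector that counts its nodes of each label.

Fix a constant $Q_\tau>0$ for each type $\tau$ of a $d$-set. (Positivity is also assumed in [6], whose proof uses $Q_{\max}/Q_{\min}$.) Given $Z$, the hypergraph $G$ contains each $d$-set $e$ independently with probability
$$q_e=Q_{\tau(e)}\,\frac{\gamma}{n^{d-1}},\qquad \gamma=\log n,$$
where $\tau(e)$ is the type of $e$ under $Z$. Let $A_e$ indicate the presence of $e$, and put $\bar q=Q_{\max}\gamma/n^{d-1}$.

### C. Objective

An estimator $\widehat Z(G)$ achieves *exact recovery* if w.h.p. it equals $Z$ after a permutation of the $k$ labels. It achieves *almost exact recovery* if the same holds with $o(n)$ nodes excepted.

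## III. Main Results and Discussions

### A. Separation between communities

Let $\mathcal M$ be the set of types of $(d-1)$-sets. For $m\in\mathcal M$, let $m\oplus i$ be $m$ with its $i$-th entry increased by one. The *degree profile* of community $i$ is
$$\mu_{i,m}=Q_{m\oplus i}\prod_{l=1}^k\frac{p_l^{m_l}}{m_l!},\qquad m\in\mathcal M .$$
The product is the limit of the normalized count $n^{1-d}\prod_l\binom{np_l}{m_l}$ used in [6]. The *generalized Chernoff–Hellinger divergence* is
$$D_+(i,j)=\max_{t\in[0,1]}f_{ij}(t),\qquad f_{ij}(t)=\sum_{m\in\mathcal M}\Big(t\mu_{i,m}+(1-t)\mu_{j,m}-\mu_{i,m}^t\mu_{j,m}^{1-t}\Big).$$
It is symmetric in $i$ and $j$. Put $D=\min_{i\ne j}D_+(i,j)$.

The *second-order degree profile* of community $i$ is the vector $\big(\sum_m m_l\,\mu_{i,m}\big)_{l\in[k]}$. Let $\Xi$ be the set of parameters $(p,Q)$ for which two communities share this vector.

### B. Main results and discussions

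**Theorem 1 (Converse).** *If $D<1$, every estimator recovers the partition with probability $o(1)$.*

**Theorem 2 (Achievability).** *If $D>1$ and $(p,Q)\notin\Xi$, then Algorithm 1 below achieves exact recovery in polynomial time.*

These are Theorems 1 and 2 of [6], over the same range of parameters. No symmetry, assortativity or rank condition is imposed. Algorithm 1 is deterministic and uses only $G$ and $k$. In [6], Theorem 2 is stated for an algorithm that splits and trims the hypergraph and uses $(p,Q)$. That version is proved in the Appendix.

### C. Comparisons with prior proofs

*Algorithm.* Greedy clustering of a low-rank approximation, followed by parameter estimation and $O(\log n)$ likelihood updates, is the scheme of Yun and Proutiere [11]. They also analyze it through a likelihood margin and a shrinking error set. Its first stage is used in [6], and iterated refinement for hypergraphs appears in [7]. We claim no novelty for the scheme.

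*Spectral estimate.* The proof in [6] imports its trimming and operator norm bounds from [5, Lemmas D.3 and D.4]. Lemmas 1 and 2 replace them. For sets of linear size, Lemma 1 is a cut norm bound of the kind used by Guédon and Vershynin [12]. A union bound over pairs of sets is also one step in [9], [10]. Lemma 2 is a relative of the converse to the expander mixing lemma of Bilu and Linial [13]. They assume discrepancy $\alpha\sqrt{|S||T|}$ and reach a stronger conclusion by dyadic rounding. We assume only the additive bound and integrate over level sets, as in proofs of Cheeger's inequality.

*Converse.* The use of a small node set with few internal edges comes from [1], [3] and is followed in [6]. Lemma 5 is the classical tilting argument of Shannon, Gallager and Berlekamp [14]. A related change of measure is applied to block models in [11].

## IV. The Two-Stage Algorithm for Exact Recovery

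For $u\ne v$, let $L_{uv}$ count the hyperedges containing both $u$ and $v$, and set $L_{vv}=0$. For a labeling $y\in[k]^n$, let $N_{v,m}(y)$ count the hyperedges containing $v$ whose other nodes have type $m$ under $y$. For a positive array $\nu=(\nu_{i,m})$, define the score
$$\Lambda_{v,i}(y,\nu)=\sum_{m\in\mathcal M}\big(N_{v,m}(y)\log\nu_{i,m}-\nu_{i,m}\log n\big).$$
Up to terms that do not depend on $i$, this is a Poisson log-likelihood.

**Algorithm 1.**

*Stage 1: spectral clustering.*

1. Put $X=L$ and $r=\gamma^2/(n\log\gamma)$. For each node $v$, form the ball $\mathcal B_v=\{u:\|X^{(k)}_u-X^{(k)}_v\|_2^2\le r\}$.
2. For $i=1,\dots,k$, choose a ball with the most unlabeled nodes and give those nodes label $i$. Label any remaining nodes arbitrarily. Call the result $y$.

*Stage 2: local refinement.*

3. Let $\widehat\mu_{i,m}$ be the average of $N_{v,m}(y)/\log n$ over the nodes with $y_v=i$. If some entry is zero or undefined, output $y$ and stop.
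4. Keeping $\widehat\mu$ fixed, repeat $\lceil\log_2n\rceil$ times: simultaneously replace every $y_v$ by a maximizer of $i\mapsto\Lambda_{v,i}(y,\widehat\mu)$. Output $y$.

Each step takes polynomial time.

## V. Theoretical Guarantees of Algorithm 1 (Theorem 2)

By Chebyshev's inequality, w.h.p. $\big||\mathcal V_i|-np_i\big|\le n^{2/3}$ for all $i$. Throughout this section we condition on such a labeling $Z=z$. All estimates are uniform in $z$. Counting $d$-sets gives
$$\mathbb E\deg(v)\le Q_{\max}\gamma,\qquad \mathbb EL_{uv}\le \frac{Q_{\max}\gamma}{n},\qquad \mathbb EN_{v,m}(z)=(\mu_{z_v,m}+o(1))\gamma. \tag{1}$$

Since $1+x\le\exp(x)$, any sum $N$ of independent Bernoulli variables satisfies
$$\log\mathbb E\exp(\theta N)\le(\exp(\theta)-1)\,\mathbb EN\qquad(\theta\in\mathbb R). \tag{2}$$
Taking $\theta=1$ gives $\mathbb P(\deg(v)\ge(2Q_{\max}+2)\log n)\le n^{-2}$. Hence w.h.p.
$$\max_v\deg(v)=O(\log n). \tag{3}$$

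### A. Theoretical guarantees of Stage 1

Lemmas 1 and 3 hold for any $\gamma\to\infty$ with $\gamma\le\log n$. This generality is used only in the Appendix.

**Lemma 1.** *Let $C=d^2(Q_{\max}+2)$. W.h.p., all $S,T\subseteq[n]$ satisfy*
$$\big|\mathbf 1_S^\top(L-\mathbb EL)\mathbf 1_T\big|\le C\sqrt\gamma\,(|S|+|T|). \tag{4}$$

*Proof.* Fix $S,T$ with $s=|S|+|T|\ge1$, and put $h=\log(2\mathrm en/s)\ge1$. The variable $Y=d^{-2}\mathbf 1_S^\top L\mathbf 1_T$ has the form $\sum_ec_eA_e$ with $c_e\in[0,1]$. By (1), $\mathbb EY\le Q_{\max}\gamma s^2/(16n)$.

Take $\theta=\pm h/\sqrt\gamma$. Comparing power series gives $\exp(\theta c)-1-\theta c\le c\exp(h)/\gamma$ for $c\in[0,1]$. Applying (2) to each $A_e$, we get
$$\log\mathbb E\exp\big(\theta(Y-\mathbb EY)\big)\le\frac{\exp(h)}{\gamma}\,\mathbb EY\le Q_{\max}s\le Q_{\max}sh .$$
By Markov's inequality, (4) fails for this pair with probability at most $2\exp(-2sh)$.

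There are $\binom{2n}{s}\le\exp(sh)$ pairs with $|S|+|T|=s$. So the total failure probability is at most $2\sum_{s=1}^{2n}(s/2\mathrm en)^s$. The $s$-th term is at most $\exp(-s)$ and tends to zero for fixed $s$, so the sum is $o(1)$. ∎

**Lemma 2.** *Let $\alpha,\Delta>0$. Let $W$ be a symmetric matrix with $\sum_u|W_{uv}|\le\Delta$ for all $v$, and $|\mathbf 1_S^\top W\mathbf 1_T|\le\alpha(|S|+|T|)$ for all $S,T$. Then $\|W\|_{\rm op}\le4\sqrt{\alpha\Delta}$.*

*Proof.* Let $x,y$ be nonnegative vectors, with level sets $S_s=\{u:x_u>s\}$ and $T_t=\{v:y_v>t\}$. Then
$$x^\top Wy=\int_0^\infty\!\!\int_0^\infty\mathbf 1_{S_s}^\top W\mathbf 1_{T_t}\,ds\,dt .$$
Put $K=\sqrt{\Delta/\alpha}$. Bound the absolute value of the integrand by $\Delta|S_s|$ if $t\le s/K$, and by $\Delta|T_t|$ if $s\le t/K$. Otherwise $t<Ks$ and $s<Kt$, and we bound it by $\alpha|S_s|+\alpha|T_t|$. Integrating out the other variable in each term gives
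$$|x^\top Wy|\le\Big(\frac\Delta K+\alpha K\Big)\Big(\int_0^\infty s|S_s|\,ds+\int_0^\infty t|T_t|\,dt\Big)=\sqrt{\alpha\Delta}\,\big(\|x\|_2^2+\|y\|_2^2\big).$$
For arbitrary unit vectors, split each into its positive and negative parts and add the four bounds. ∎

For $u\neq v$, the mean $\mathbb EL_{uv}$ depends only on $(z_u,z_v)$. Let $M$ be $\mathbb EL$ with its diagonal filled in by the same rule. Then $M$ has rank at most $k$, and $\|M-\mathbb EL\|_{\rm op}=O(\gamma/n)$. Column $v$ of $L$ sums to $(d-1)\deg(v)$. So when (3) and (4) hold, Lemma 2 applies to $L-\mathbb EL$ with $\alpha=C\sqrt\gamma$ and $\Delta=O(\gamma)$. It gives
$$\|L-M\|_{\rm op}=O(\gamma^{3/4}). \tag{5}$$

**Lemma 3.** *Suppose $(p,Q)\notin\Xi$ and $\|X-M\|_{\rm op}=O(\gamma^{3/4})$. Then Stage 1, run on $X$, mislabels $o(n)$ nodes up to a permutation of the labels.*

*Proof.* Take expectations in the identity $\sum_{u\in\mathcal V_l}L_{uv}=\sum_mm_lN_{v,m}(z)$. This gives
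$$M_{uv}=\frac{\gamma}{np_l}\Big(\sum_mm_l\,\mu_{i,m}+o(1)\Big)\qquad(u\in\mathcal V_l,\ v\in\mathcal V_i).$$
Columns of $M$ from the same community are equal. Since $(p,Q)\notin\Xi$, columns from different communities have squared distance $\Omega(\gamma^2/n)=\omega(r)$.

Because $M$ has rank at most $k$, we have $\|X^{(k)}-X\|_{\rm op}\le\|M-X\|_{\rm op}$. Because $X^{(k)}-M$ has rank at most $2k$, it follows that
$$\|X^{(k)}-M\|_{\rm F}^2\le8k\|X-M\|_{\rm op}^2=O(\gamma^{3/2}).$$
Call $v$ *good* if $\|X_v^{(k)}-M_v\|_2^2\le r/4$, and *bad* otherwise. The number of bad nodes is $b=O(\gamma^{3/2}/r)=o(n)$. By the triangle inequality:

- every ball contains good nodes from at most one community;
- a ball centered at a good node contains all good nodes of that node's community.

We claim that each of the $k$ choices in Step 2 labels all but at most $b$ good nodes of a new community. Suppose this holds for the earlier choices. Some community still has all its good nodes unlabeled, so the next chosen ball has $\Omega(n)$ unlabeled nodes. A ball with no good node from a new community has at most $2b$ unlabeled nodes. Hence the chosen ball contains a good node of a new community $\mathcal V_i$. By maximality, it labels at least as many nodes as $\mathcal V_i$ has good nodes. At most $b$ of the nodes it labels are bad, and the rest are good nodes of $\mathcal V_i$. This proves the claim.

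So at most $(k+1)b=o(n)$ nodes are mislabeled. ∎

### B. Theoretical guarantees of Stage 2

We first show that, given the true labels and parameters, every node prefers its own community by a margin. Write $D=1+2\delta$ with $\delta>0$.

**Lemma 4.** *W.h.p., for all $v$ and all $j\ne z_v$,*
$$\Lambda_{v,z_v}(z,\mu)-\Lambda_{v,j}(z,\mu)\ge\delta\log n. \tag{6}$$

*Proof.* Let $i=z_v$, and let $t\in[0,1]$ maximize $f_{ji}$. The counts $N_{v,m}(z)$, $m\in\mathcal M$, are independent. By (1) and (2),
$$\begin{aligned}\log\mathbb E\exp\big(t\Lambda_{v,j}(z,\mu)-t\Lambda_{v,i}(z,\mu)\big)&\le\sum_m\Big[\mu_{i,m}\Big(\frac{\mu_{j,m}^t}{\mu_{i,m}^t}-1\Big)-t(\mu_{j,m}-\mu_{i,m})+o(1)\Big]\log n\\&=-\big(f_{ji}(t)-o(1)\big)\log n .\end{aligned}$$
By Markov's inequality, (6) fails with probability at most $n^{\delta-D+o(1)}=n^{-1-\delta+o(1)}$. A union bound over $v$ and $j$ finishes the proof. ∎

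Now suppose that (3), (4) and (6) hold. By (5) and Lemma 3, after renaming the labels, the output $y$ of Stage 1 differs from $z$ on a set $S_0$ of size $o(n)$. Renaming is harmless, because Stage 2 estimates its parameters from $y$ and the argument below allows any tie-breaking.

*The estimated profiles.* The sum $\sum_{v:y_v=i}N_{v,m}(y)$ is $m_i+1$ times the number of hyperedges of type $m\oplus i$ under $y$. By (3), only $o(n\log n)$ hyperedges meet $S_0$. So replacing $y$ by $z$ changes the sum by $o(n\log n)$. Under $z$, the sum has mean $(p_i\mu_{i,m}+o(1))n\log n$ and variance $O(n\log n)$. Cluster $i$ has $(p_i+o(1))n$ nodes. By Chebyshev's inequality, outside a further event of probability $o(1)$,
$$\widehat\mu_{i,m}=\mu_{i,m}+o(1)\quad\text{for all }i,m. \tag{7}$$

*One round halves the errors.* Let $y$ now be any labeling whose error set $S$ satisfies $|S|\le|S_0|$. Let $T$ be the error set after one round. A hyperedge at $v$ can be counted differently under $y$ and $z$ only if it meets $S\setminus\{v\}$. There are at most $(L\mathbf 1_S)_v$ such hyperedges. Together with (3) and (7), this gives, uniformly in $v$ and $i$,
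$$|\Lambda_{v,i}(y,\widehat\mu)-\Lambda_{v,i}(z,\mu)|\le O(1)\,(L\mathbf 1_S)_v+o(\log n).$$
By (6), every $v\in T$ must therefore have $(L\mathbf 1_S)_v\ge c\log n$, for a constant $c>0$. Summing over $T$ and applying (1) and (4),
$$c\,|T|\log n\le\mathbf 1_T^\top L\mathbf 1_S\le Q_{\max}\frac{|S||T|}{n}\log n+C\sqrt{\log n}\,(|S|+|T|).$$
Since $|S|\le|S_0|=o(n)$, this says $c|T|\le o(1)(|S|+|T|)$. Hence $|T|\le|S|/2$.

### C. The overall success probability

The events (3), (4), (6) and (7) hold together w.h.p. On their intersection, the halving bound applies to every round. After $\lceil\log_2n\rceil$ rounds, at most $|S_0|/n<1$ nodes are mislabeled. This proves Theorem 2. ∎

## VI. Proof of Converse (Theorem 1)

Choose $i\ne j$ with $D_+(i,j)=D<1$. Let $S$ consist of the first $\lfloor n/\log^2n\rfloor$ nodes. W.h.p. the labels outside $S$ have frequencies within $n^{-1/3}$ of $p$, and we condition on such labels.

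For $v\in S$, let $Y_v$ be the vector of indicators $A_{g\cup\{v\}}$, where $g$ ranges over the $(d-1)$-subsets of $[n]\setminus S$. Let $P_l$ be the law of $Y_v$ given $Z_v=l$. It does not depend on $v$.

**Lemma 5.** $\sum_x\min\{P_i(x),P_j(x)\}\ge n^{-D-o(1)}$.

*Proof.* Let $H(t)=\sum_xP_i(x)^tP_j(x)^{1-t}$. Since $H(0)=H(1)=1$, there is $t\in(0,1)$ with $H'(t)=0$.

The sum $H(t)$ factors over coordinates. A coordinate with success probabilities $a$ under $P_i$ and $b$ under $P_j$ contributes
$$a^tb^{1-t}+(1-a)^t(1-b)^{1-t}=\exp\big(a^tb^{1-t}-ta-(1-t)b+O(\bar q^{\,2})\big),$$
uniformly in $t$. Grouping coordinates by type gives $H(t)=n^{-f_{ij}(t)+o(1)}\ge n^{-D-o(1)}$.

Under the product measure $P_*=P_i^tP_j^{1-t}/H(t)$, the variable $\ell=\log(P_i/P_j)$ has mean $H'(t)/H(t)=0$. Each coordinate equals one with probability $O(\bar q)$, and flipping it changes $\ell$ by $O(1)$. Since $\ell$ is a sum over coordinates, $\mathbb E_*\ell^2=O(n^{d-1}\bar q)=O(\log n)$. Finally, $\min\{P_i,P_j\}\ge P_i^tP_j^{1-t}\exp(-|\ell|)$, so Jensen's inequality gives
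$$\sum_x\min\{P_i(x),P_j(x)\}\ge H(t)\,\mathbb E_*\exp(-|\ell|)\ge H(t)\exp\big(-O(\sqrt{\log n})\big).\qquad∎$$

Generate $G$ from uniform variables $U_e\in[0,1]$, independent of each other and of $Z$, by setting $A_e=1$ when $U_e<q_e$. Call a $d$-set *shared* if it has at least two nodes in $S$. Let $F$ be the set of $v\in S$ such that $U_e\ge\bar q$ for every shared $e\ni v$. Then $F$ is independent of the labels, and every shared $d$-set meeting $F$ is absent whatever the labels are.

A node of $S$ lies outside $F$ with probability at most $|S|n^{d-2}\bar q=O(1/\log n)$. By Markov's inequality, $|F|\ge|S|/2$ w.h.p.

Condition on $U_e$ for all shared $e$, which determines $F$. Condition further on the labels outside $F$, on $U_e$ for all $e$ disjoint from $F$, and on any randomness of the estimator. The pairs $(Z_v,Y_v)$, $v\in F$, are now independent, each with law $(l,x)\mapsto p_lP_l(x)$. Moreover, $G$ is a function of $(Y_v)_{v\in F}$. So any estimator guesses all labels in $F$ with conditional probability at most
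$$\Big(\sum_x\max_lp_lP_l(x)\Big)^{|F|}\le\Big(1-\sum_x\min\{p_iP_i(x),p_jP_j(x)\}\Big)^{|F|}\le\exp\big(-|F|\,n^{-D-o(1)}\big),$$
where the last step is Lemma 5.

Apply this bound to each of the $k!$ relabelings of the given estimator. Its probability of recovering the partition is at most
$$o(1)+k!\exp\big(-n^{1-D-o(1)}\big)=o(1).$$
This proves Theorem 1. ∎

## VII. Conclusion, Discussions, and Future Directions

The exact recovery threshold of the general $d$-HSBM follows from scalar exponential moments, a level-set integral and basic linear algebra. The price is a weaker intermediate bound. Stage 1 is shown to mislabel a fraction $O(\gamma^{-1/2}\log\gamma)$ of the nodes, whereas [6] obtains $O(1/\gamma)$. This has no effect on the threshold.

Two questions are left aside.

1. We do not treat achievability for parameters in $\Xi$. The assumption $(p,Q)\notin\Xi$ enters only in Lemma 3. So for $D>1$, Stage 2 turns any almost exact estimator into an exact one, even if both use the same data.
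2. We do not recover the optimal error rates of [7], [8] below the threshold. It would be interesting to know whether Lemmas 1 and 2 can replace the sharp spectral estimate there too.

## Appendix: The Algorithm of Zhang and Tan

This appendix is not needed for Theorems 1 and 2 as stated above. It shows that [6, Algorithm 1] also achieves exact recovery when $D>1$ and $(p,Q)\notin\Xi$.

Here $\gamma=\sqrt{\log n}$, while $q_e$ and $\bar q$ keep their values for $G$. The algorithm has three steps.

- **Splitting.** Each $d$-set is placed independently in $\mathcal W_1$ with probability $\gamma/\log n$, and otherwise in $\mathcal W_2$. The hyperedges in $\mathcal W_1$ form a $d$-HSBM $G_1$ with parameter $\gamma$.
- **Clustering.** Let $L$ be the pair-count matrix of $G_1$. Let $\Gamma$ be the set of nodes with degree at most $C'Q_{\max}\gamma$ in $G_1$, for a constant $C'\ge2$. A subscript $\Gamma$ means that rows and columns outside $\Gamma$ are set to zero. Stage 1 is run on $X=L_\Gamma$, with balls restricted to $\Gamma$ and centers restricted to $\lceil\log n\rceil$ uniform samples from $\Gamma$. The rule for leftover nodes will not matter. Call the result $y$.
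- **Refinement.** In a single round, each $v$ receives the label $i$ maximizing $p_i$ times the likelihood of $(A_e)_{v\in e\in\mathcal W_2}$. The likelihood is computed as if $v$ had label $i$ and the other labels were $y$.

The last step uses the true parameters, so each cluster must carry the name of its community. We adopt this convention from [6, Section V-B]. Condition on $z$ as in Section V.

*Clustering.* By Lemma 1 applied to $S\cap\Gamma$ and $T\cap\Gamma$, w.h.p. the matrix $(L-\mathbb EL)_\Gamma$ satisfies the hypotheses of Lemma 2 with $\alpha=C\sqrt\gamma$ and $\Delta=O(\gamma)$. Chebyshev's inequality gives $\mathbb P(v\notin\Gamma)=O(1/\gamma)$, so w.h.p. at most $n/\sqrt\gamma$ nodes lie outside $\Gamma$. Then (1) gives $\|(\mathbb EL)_\Gamma-\mathbb EL\|_{\rm F}^2=O(\gamma^{3/2})$. Hence $\|L_\Gamma-M\|_{\rm op}=O(\gamma^{3/4})$.

In the proof of Lemma 3, count the nodes outside $\Gamma$ as bad too. That proof needs only one good candidate center in each community. Each sample is a good node of $\mathcal V_i$ with probability $p_i+o(1)$, so w.h.p. such centers exist. Thus $y$ has $o(n)$ errors w.h.p.

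*Refinement.* By (2) and a union bound, w.h.p. every node lies in $o(n^{d-1})$ sets of $\mathcal W_1$. Condition on a split, a hypergraph $G_1$ and a labeling $y$ with these properties. The variables $A_e$, $e\in\mathcal W_2$, remain independent with means $q_e$.

Fix $v\in\mathcal V_i$ and $j\ne i$, and let $t$ maximize $f_{ji}$. Let $a_e$ and $b_e$ be the probabilities that the algorithm assigns to $e\ni v$ when $v$ has label $i$ and $j$, respectively. The likelihood ratio $R$ of $j$ against $i$ satisfies
$$\log\mathbb ER^t=\sum_{e\in\mathcal W_2:\,v\in e}\Big[q_e\big((b_e/a_e)^t-1\big)+t(a_e-b_e)+O(\bar q^{\,2})\Big].$$
Every summand is $O(\bar q)$. All but $o(n^{d-1})$ of the $d$-sets containing $v$ lie in $\mathcal W_2$ and have their other nodes correctly labeled. For such a set, with other nodes of type $m$,
$$q_e=a_e=Q_{m\oplus i}\frac{\log n}{n^{d-1}},\qquad b_e=Q_{m\oplus j}\frac{\log n}{n^{d-1}}.$$
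The sum therefore equals $-(f_{ji}(t)+o(1))\log n$. Markov's inequality gives $\mathbb P(R\ge p_i/p_j)\le n^{-D+o(1)}$, and a union bound over $v$ and $j$ completes the proof. ∎
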